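\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Tolerant Feature Selection and Tolerant Junta Testing\\ are Statistically Equivalent}
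\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We receive random examples of a Boolean function on $n$ variables, drawn from an unknown
distribution. Tolerant junta testing asks whether the function is $\eps_1$-close to or $\eps_2$-far
from depending on $k$ variables. Tolerant feature selection asks, in the close case, for $k$
variables that predict it with error below $\eps_2$. We prove that for large $n$, all $1\le k<n$,
and all $0\le\eps_1<\eps_2\le1/40$, both problems have sample complexity
\[
\Theta\left(\frac{\eps_2}{(\eps_2-\eps_1)^2}\left(\sqrt{2^kL}+L+
\frac{\rho\,2^k}{\ln(e+\rho^22^k/L)}\right)\right),
\qquad L=\ln\binom nk,\quad \rho=\frac{\eps_1}{\eps_2}.
\]
Beretta, Harms, and Koch obtained the case $\eps_1=0$ for a restricted range of $k$ and $\eps_2$.
In contrast to that case, minimizing the training error is no longer sample-optimal.
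\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A measured outcome is rarely an exact function of a few features. A diagnosis may be predicted very
well by $k$ test results and still, for some patients, depend on everything else. Given random
examples, one then wants to know whether some $k$ features predict the outcome well, and which
features these are.

Formally, an algorithm sees independent examples $(x,f(x))$ with $x\sim\cD$, where both
$f\colon\pmo^n\to\pmo$ and $\cD$ are unknown. For $S\subseteq[n]$, let $\err(S)$ be the minimum of
$\Prob_{x\sim\cD}[f(x)\ne g(x)]$ over functions $g$ that depend only on the variables in $S$. Then
$\opt:=\min_{|S|=k}\err(S)$ is the distance from $f$ to the $k$-juntas. Given $0\le\eps_1<\eps_2$,
we consider two tasks, each to be solved with probability $3/4$.
\begin{enumerate}
\item \textbf{Tolerant junta testing:} accept if $\opt\le\eps_1$, and reject if $\opt>\eps_2$.
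\item \textbf{Tolerant feature selection:} if $\opt\le\eps_1$, output a $k$-set $S$ with
$\err(S)<\eps_2$.
\end{enumerate}
Throughout, we write
\[
K:=2^k,\qquad L:=\ln\binom nk,\qquad \rho:=\eps_1/\eps_2,\qquad \gamma:=1-\rho .
\]

Beretta, Harms, and Koch \cite{BHK} studied the exact case $\eps_1=0$. Their main theorem gives the
sample complexity $\Theta((\sqrt{KL}+L)/\eps_2)$ for both tasks, provided that $k<(1-\tau)n/e$ and
$\eps_2>2^{-\tau n}$ for a constant $\tau>0$. We remove these two restrictions and determine the
whole dependence on $\eps_1$.

\begin{theorem}[Informal]\label{thm:informal}
For every $k<n$ and every tolerance $\rho\in[0,1)$, tolerant junta testing and tolerant feature
selection have the same sample complexity,
\[
\Theta\left(\frac1{\gamma^2\eps_2}\left(\sqrt{KL}+L+\frac{\rho K}{\ln(e+\rho^2K/L)}\right)\right).
\]
\end{theorem}

\subsection{Where the Obvious Algorithm Stops Being Optimal}

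In the exact case, the optimal algorithm of \cite{BHK} is the obvious one, which looks for a set of
variables consistent with the sample. Its tolerant analogue outputs a set with the fewest training
errors. This analogue can lose a factor of $k$. To see this, we first state our bound for the
versions of the problems that have no promise.

\begin{corollary}\label{cor:agnostic}
Let $n$ be sufficiently large, $1\le k<n$, and $0<\eps\le1/200$. Estimating $\opt$ to within
$\pm\eps$, and finding a $k$-set $S$ with $\err(S)\le\opt+\eps$, both have sample complexity
\[
\Theta\left(\frac1{\eps^2}\left(\frac K{\ln(e+K/L)}+L\right)\right).
\]
\end{corollary}

For constant $\eps$ and $L\le K^{0.99}$ this is $\Theta(2^k/k)$. Learning a good junta takes
$\Omega(2^k)$ samples, and so does the obvious selector.

\begin{proposition}\label{prop:erm}
Fix $0<\eps_1<\eps_2\le1/40$, and let $k<n$ be sufficiently large. Outputting a $k$-set with the
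fewest training errors requires $\Omega(2^k)$ samples to solve tolerant feature selection.
\end{proposition}

Both statements are proved in Appendix~\ref{app}.

\subsection{The Big Picture: The Price of Tolerance}

When $L\le K$, Theorem~\ref{thm:informal} describes how the advantage of testing over learning
erodes. Tolerance is free, up to constants, for $\rho\le\frac12\sqrt{L/K}$. Past that point the cost
grows almost linearly in $\rho$. At constant $\rho$, the saving over the learning bound $K+L$ is a
factor $\ln(e+K/L)$, and this saving persists however small $\eps_2-\eps_1$ becomes. At no point is
deciding whether good features exist cheaper than finding them.

The lower bound of \cite{BHK} is stronger than ours in one respect: it holds for a fixed product
distribution known to the algorithm. Our hard distributions are unknown to the algorithm. This leaves
the following question.

\begin{question}
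What is the optimal dependence on $\eps_1$ and $\eps_2$ when $\cD$ is known to be uniform?
\end{question}

\subsection{Comparison to Prior Work and Other Models}

For exact sample-based junta testing, \cite{BHK} sharpened the bounds of \cite{AHW16,BFH21}. A tight
bound for exact testing of halfspaces has since been proved in the same model \cite{CFHPS26}.
Tolerant testing was introduced in \cite{PRR06}. For juntas it has mostly been studied with queries
under the uniform distribution (see \cite{NP24,CPS25}), which is a different model. We know of no
earlier tight bound for our two problems when $\eps_1>0$. A Chernoff bound and a union bound over all
juntas give the upper bound $O((K+L)/(\gamma^2\eps_2))$.

For a \emph{single} set $S$, estimating $\err(S)$ amounts to estimating an $\ell_1$ distance on a
domain of size $K$. The order $K/\log K$ for such problems is due to Valiant and Valiant \cite{VV11};
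see \cite{JHW18} for the minimax rates and \cite{JHFW17} for the connection with classification
error. High-confidence estimators for related functionals appear in \cite{ADOS17,HO19}. These works
suggest the order $2^k/k$ when $\eps_1,\eps_2$ are constants and $L$ is small. Canonne, Jain, Kamath,
and Li \cite{CJKL22} determined the tradeoff between the two distance parameters for identity and
closeness testing, up to a logarithmic factor. Our theorem needs such a tradeoff with no logarithmic
loss and at failure probability $e^{-L}$. It also needs lower bounds for choosing among $e^{L}$
overlapping sets.

\subsection{Proof Overview}

For $\ell>0$ define
\[
Q(\ell):=\sqrt{K\ell}+\ell+\frac{\rho K}{\ln(e+\rho^2K/\ell)},\qquad
V(\ell):=\frac K{\ln(e+K/\ell)}+\ell .
\]
Changing $\ell$ by a constant factor changes these quantities by at most a constant factor. If
$\rho$ is at least a positive constant, then $Q(\ell)=\Theta(V(\ell))$. Here is the precise result.

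\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $1\le k<n$, and
$0\le\eps_1<\eps_2\le1/40$, tolerant junta testing and tolerant feature selection both have sample
complexity
\[
\Theta\left(\frac{Q(L)}{\gamma^2\eps_2}\right),
\]
with absolute implied constants. The upper bound needs neither $n\ge n_0$ nor $\eps_2\le1/40$.
\end{theorem}

\subsubsection{Upper Bounds}

Following \cite{BHK}, we test each $k$-set separately and take a union bound. The test for one set is
different. A classical representation of the noncentral $\chi^2$ distribution converts a
$\Poi(\lambda)$ count into an exact Gaussian observation of $\sqrt\lambda$, up to sign. Low-frequency
functions have well-behaved unbiased estimators under Gaussian noise, an idea used by Lepski,
Nemirovski, and Spokoiny \cite{LNS99}. Combining these gives low-bias estimators of $\err(S)$ with
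exponential tails. For small $\rho$, we use the same identity to reweight collisions between
oppositely labelled examples.

\subsubsection{Testing \& Feature Selection Lower Bounds}

We plant a good set and apply the standard second-moment method. Noisy parities give the term $L$,
as parities do in \cite{AHW16,BHK}. The other terms use two constructions.

For $k\le n^{1/4}$, a matching in the hypercube lets us pack $k-2$ independent problems into one
instance. Each problem has about $K/k$ bins and asks for one good variable among $\sqrt n$. This
preserves the ratio $K/L$, which is why $L$ appears inside the logarithm. For $k>n^{1/4}$, a version
with only two candidate variables suffices unless $\rho$ is exponentially small in $k$. In that
remaining case we plant a random junta, and we add rare heavy pairs of points whose collisions cancel
the evidence left by the junta.

Both constructions use moment matching, in the tradition of \cite{LNS99,CL11,VV11,WY19}. No theorem
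of \cite{BHK} is used. Below, $c$ and $C$ denote positive absolute constants that may change between
occurrences.

\section{Upper Bounds}

\subsection{Distribution Testing: Tolerant SOPP}

The best predictor on $S$ takes the likelier label for each value of $x_S$. Therefore
\[
\err(S)=\sum_{z\in\pmo^k}\min\big\{\Prob[x_S=z,\,f(x)=1],\ \Prob[x_S=z,\,f(x)=-1]\big\}.
\]
In the terminology of \cite{BHK}, this is the distance of the law of $(x_S,f(x))$ from being
\emph{supported on one per pair} (SOPP). If we draw $\Poi(m)$ examples, the $2K$ events above occur
independent Poisson numbers of times. So in this section we observe independent counts
$X_i\sim\Poi(\lambda_i)$ and $Y_i\sim\Poi(\mu_i)$ for $i\in[K]$, and we write
\[
b_i:=\min\{\lambda_i,\mu_i\},\qquad B:=\sum_ib_i=m\cdot\err(S).
\]

\begin{lemma}\label{lem:sopp}
There is a constant $C_*$ such that, for all $\ell\ge1$ and $\beta\ge C_*Q(\ell)/\gamma^2$, some
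randomized test accepts when $B\le\rho\beta$ and rejects when $B\ge\beta$, with error probability at
most $4e^{-\ell}$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\ell=L+5$, $\beta=C_*Q(\ell)/\gamma^2$, and $m=\beta/\eps_2$. Draw $\Poi(m)$ examples, giving up
if this number exceeds $10m$, which has probability at most $0.1$. Run the test for every $k$-set.
Except with probability $4e^{-5}<0.03$, every set with $\err(S)\le\eps_1$ is accepted and every set
with $\err(S)\ge\eps_2$ is rejected. The tester accepts if some set is accepted, and the selector
outputs such a set.
\end{proof}

We prove Lemma~\ref{lem:sopp} separately for $\rho>\rho_0$ and $\rho\le\rho_0$, where $\rho_0>0$ is
an absolute constant fixed in Section~\ref{sec:small}. Both cases use the following classical
identity. Given an integer $N\ge0$, let $\Gamma(N)$ denote a fresh Gamma random variable with shape
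$N+\frac12$ and scale $1$.

\begin{fact}\label{fact:gauss}
If $N\sim\Poi(\lambda)$, then $\sqrt{\Gamma(N)}$ has the law of $|\sqrt\lambda+Z|$, where $Z$ is
Gaussian with mean $0$ and variance $1/2$.
\end{fact}

\begin{proof}
Both $\Gamma(N)$ and $(\sqrt\lambda+Z)^2$ have the Laplace transform
$t\mapsto(1+t)^{-1/2}e^{-\lambda t/(1+t)}$.
\end{proof}

\subsection{Estimating the Distance to SOPP}

We use two standard inequalities \cite[Theorems 2.6.2 and 2.8.1]{Ver18}. Let $P_1,\dots,P_K$ be
independent, and let $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ be the sub-Gaussian and
sub-exponential norms. Each of
\begin{equation}\label{eq:conc}
C\Big(\ell\sum_i\|P_i\|_{\psi_2}^2\Big)^{1/2}\qquad\text{and}\qquad
C\big(\sqrt{K\ell}+\ell\big)\max_i\|P_i\|_{\psi_1}
\end{equation}
bounds $|\sum_i(P_i-\E P_i)|$ with probability at least $1-2e^{-\ell}$.

\begin{lemma}\label{lem:est}
For every $\ell\ge1$ there is a randomized estimator $\widehat B$ such that
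$|\widehat B-B|\le C\big(\sqrt{B\,V(\ell)}+V(\ell)\big)$ with probability at least $1-4e^{-\ell}$.
\end{lemma}

\begin{proof}
Fix a smooth even real function $\phi$ supported on $[-1,1]$ with $\phi(0)=1$. For $T\ge1$, let $J$
and $\kappa$ be the even real Schwartz functions with Fourier transforms
\[
\widehat J(\omega)=\phi(\omega/T),\qquad \widehat\kappa(\omega)=\phi(\omega/T)\,e^{\omega^2/4}.
\]
Both have integral $1$, and $J$ is the convolution of $\kappa$ with the density of $Z$. By scaling,
$\int|a|^p|J(a)|\,da=O(T^{-p})$ for $p=0,1,2$. By Fourier inversion,
$(1+a^2)^2|\kappa(a)|\le\|(1-\partial_\omega^2)^2\widehat\kappa\|_1\le e^{CT^2}$. Hence
$\int(1+a^2)|\kappa(a)|\,da\le e^{CT^2}$.

Let $G(u,v):=\min\{u^2,v^2\}$. Since $\sqrt G$ is $1$-Lipschitz in each argument,
\begin{equation}\label{eq:lip}
|G(u+a,v+a')-G(u,v)|\le2\sqrt{G(u,v)}\,(|a|+|a'|)+(|a|+|a'|)^2 .
\end{equation}
Define
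\[
H(u,v):=\iint G(u+a,v+a')\kappa(a)\kappa(a')\,da\,da',\qquad
\widehat B:=\sum_iH\big(\sqrt{\Gamma(X_i)},\sqrt{\Gamma(Y_i)}\big).
\]
The function $H$ is even in each argument. By Fact~\ref{fact:gauss}, we may therefore take the $i$th
summand to be $H_i=H(\sqrt{\lambda_i}+Z_i,\sqrt{\mu_i}+Z_i')$, with independent copies $Z_i,Z_i'$ of
$Z$.

\emph{Bias.} We have $\E H_i=\iint G(\sqrt{\lambda_i}+a,\sqrt{\mu_i}+a')J(a)J(a')\,da\,da'$. By
\eqref{eq:lip}, $|\E H_i-b_i|\le C(\sqrt{b_i}/T+1/T^2)$. Cauchy--Schwarz gives
\[
|\E\widehat B-B|\le C\big(\sqrt{BK/T^2}+K/T^2\big).
\]

\emph{Fluctuation.} Put $W_i=1+|Z_i|+|Z_i'|$. By \eqref{eq:lip} and the bound on $\kappa$, we have
$|H_i-b_i|\le A(\sqrt{b_i}W_i+W_i^2)$, where $A=e^{C'T^2}$ for an absolute constant $C'$. Split
$H_i-b_i$ into two parts in the ratio $\sqrt{b_i}:W_i$. The first part has absolute value at most
$A\sqrt{b_i}W_i$, so its $\psi_2$-norm is $O(A\sqrt{b_i})$. The second has absolute value at most
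$AW_i^2$, so its $\psi_1$-norm is $O(A)$. By \eqref{eq:conc}, with probability at least
$1-4e^{-\ell}$,
\[
|\widehat B-\E\widehat B|\le CA\big(\sqrt{B\ell}+\sqrt{K\ell}+\ell\big).
\]

Choose $T^2=\max\{1,\ln(K/\ell)/(4C')\}$. If $T=1$, then $K=O(\ell)$ and both errors are
$O(\sqrt{B\ell}+\ell)$. Otherwise $K>\ell$ and $A=(K/\ell)^{1/4}$. Then each of $K/T^2$, $A^2\ell$,
and $A(\sqrt{K\ell}+\ell)$ is $O(V(\ell))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sopp} for $\rho>\rho_0$]
Here $V(\ell)=O(Q(\ell))$. For large $C_*$, the error in Lemma~\ref{lem:est} is thus at most
$\frac\gamma4\max\{B,\beta\}$. Accept if and only if $\widehat B\le(1-\gamma/2)\beta$.
\end{proof}

\subsection{Testing SOPP with Small Tolerance}\label{sec:small}

In the estimator above, every index $i$ adds noise, even when $X_i=Y_i=0$. For small $\rho$ we need a
statistic whose variance is controlled by its mean.

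\begin{lemma}\label{lem:h}
Let $T\ge1$ and $A=4e^{T^2}$. There is a function $h$ with $|h|\le A$ such that, for independent
$X\sim\Poi(\lambda)$ and $Y\sim\Poi(\mu)$ with $b=\min\{\lambda,\mu\}$:
\begin{enumerate}
\item $0\le\E h(X,Y)\le Cb$ and $\E h(X,Y)^2\le CA^2\,\E h(X,Y)$;
\item if $\lambda+\mu\le1$, then $\E h(X,Y)\ge cb\min\{1,T^2b\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t>0$ let
\[
\Phi(t):=\int_0^1\big(1-\cos(a\sqrt t)\big)\,da=1-\frac{\sin\sqrt t}{\sqrt t}=\Theta(\min\{1,t\}),
\qquad \Psi(t):=\Phi(t)\Phi(T^2t).
\]
Expanding the product of cosines gives $\Psi(t)=\int\cos(\omega\sqrt t)\,d\chi(\omega)$, where $\chi$
is a signed measure on $[0,2T]$ of total variation at most $4$. For an integer $N\ge0$ define
\[
\psi(N):=\int e^{\omega^2/4}\,\E\cos\big(\omega\sqrt{\Gamma(N)}\big)\,d\chi(\omega).
\]
Then $|\psi|\le A$. By Fact~\ref{fact:gauss}, $\E\psi(N)=\Psi(t)$ when $N\sim\Poi(t)$. Since
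$\Psi(t)=O(t^2)$ as $t\to0$, we have $\psi(0)=\psi(1)=0$.

Write $N=X+Y$ and $t=\lambda+\mu$; we may assume $t>0$. Set
$h(X,Y):=\psi(N)\frac{XY}{N(N-1)}$ if $N\ge2$, and $h(X,Y):=0$ otherwise. Given $N\ge2$, the fraction
lies in $[0,1]$ and has mean $\lambda\mu/t^2$. Hence
\[
\E h=\frac{\lambda\mu}{t^2}\Psi(t),\qquad
\E h^2\le A^2\frac{\lambda\mu}{t^2}\Prob[N\ge2]\le A^2\frac{\lambda\mu}{t^2}\min\{1,t\}^2 .
\]
The claims follow from $b/2\le\lambda\mu/t\le b$ and $\Psi(t)=\Theta(\min\{1,t\}\min\{1,T^2t\})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sopp} for $\rho\le\rho_0$]
Let $\xi=\rho^2K/\ell$ and $T^2=\max\{1,\frac18\ln(e+\xi)\}$. Take $h$ and $A$ from
Lemma~\ref{lem:h}, and set
\[
U:=\sum_i\min\{X_i,Y_i\},\qquad W:=\sum_ih(X_i,Y_i),\qquad \sigma:=\beta\min\{1,T^2\beta/K\}.
\]
The test rejects if $U>\beta/40$ or $W>c_1\sigma/2$, where the constant $c_1$ is fixed below. Note
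that $\mathrm{Var}(W)\le CA^2\,\E W$.

\emph{Suppose $B\ge\beta$.} Call $i$ large if $\lambda_i+\mu_i>1$, and small otherwise. For large $i$
we claim that
\[
\E e^{-\min\{X_i,Y_i\}}\le e^{-b_i/10}.
\]
If $b_i\le2$, this follows from $\Prob[X_i,Y_i\ge1]\ge(1-e^{-b_i})(1-e^{-1/2})\ge0.17b_i$. If
$b_i>2$, it follows from $\E e^{-X_i}+\E e^{-Y_i}\le2e^{-(1-1/e)b_i}$. So if the large indices
contribute at least $\beta/2$ to $B$, Markov's inequality gives
$\Prob[U\le\beta/40]\le e^{-\beta/40}$.

Otherwise the small indices with $b_i\ge\beta/(4K)$ contribute at least $\beta/4$. By
Lemma~\ref{lem:h}, $\E W\ge c_1\sigma$ for an absolute constant $c_1>0$. Bernstein's inequality then
gives $\Prob[W\le c_1\sigma/2]\le e^{-c\sigma/A^2}$.

\emph{Suppose $B\le\rho\beta$.} The variable $U$ is dominated by $\Poi(\rho\beta)$. Taking
$\rho_0\le1/160$ gives $\Prob[U>\beta/40]\le e^{(e-1)\rho\beta-\beta/40}\le e^{-\beta/80}$. Next,
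$T^2\beta/K\ge C_*\rho/8$, so $\rho\beta\le\rho_0\sigma$ once $C_*\ge8/\rho_0$. Thus
$\E W\le C\rho\beta\le c_1\sigma/4$ if $\rho_0$ is a small enough absolute constant. Bernstein's
inequality gives $\Prob[W>c_1\sigma/2]\le e^{-c\sigma/A^2}$.

It remains to bound these probabilities. We have $A^2=O(1+\xi^{1/4})$, so
\[
Q(\ell)\ge\sqrt{K\ell}\left(1+\frac{\sqrt\xi}{\ln(e+\xi)}\right)\ge cA^2\sqrt{K\ell}.
\]
Also $Q(\ell)\ge cA^2\ell$, because either $\xi\le1$ or $K>\ell$. Since
$\beta\ge\sigma\ge\min\{\beta,\beta^2/K\}$, each failure probability above is at most $e^{-\ell}$
when $C_*$ is large enough.
\end{proof}

\section{Lower Bounds for Testing and Feature Selection}

In this section $n$ is sufficiently large and $\eps_2\le1/40$. All $o(1)$ terms tend to zero as
$n\to\infty$, uniformly in the other parameters.

\subsection{A Planting Lemma}

An \emph{instance} is a finite measure $\nu$ on $\pmo^n\times\pmo$ in which no point occurs with both
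labels. Dividing by its total mass $|\nu|$ gives an input $(f,\cD)$. Write
$\Err(T):=|\nu|\cdot\err(T)$. This quantity does not decrease when mass is added to $\nu$ or when
variables are removed from $T$. A \emph{Poisson sample} from $\nu$ consists of $\Poi(|\nu|)$
independent examples. A Poisson sample from a sum of measures is a union of independent Poisson
samples from the summands.

\begin{lemma}\label{lem:plant}
Let $\cS$ be a family of $k$-sets. Let $\nu_0$ and $\nu_S$, for $S\in\cS$, be random instances of
mass at least $m\ge800$. Suppose each $k$-set is declared \emph{near} at most a fraction $p$ of the
sets in $\cS$, and that the following conditions hold.
\begin{itemize}
\item \textup{(Separation.)} With probability at least $0.98$, $\nu_0$ has $\opt>\eps_2$. For each
$S$, with probability at least $0.98$, $\nu_S$ has $\err(S)\le\eps_1$ and has $\err(T)>\eps_2$ for
all $k$-sets $T$ not near $S$.
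\item \textup{(Indistinguishability.)} There are distributions $P_0$ and $P_S$, and a single
randomized map sending each of them to within total variation $0.005$ of a Poisson sample from the
corresponding random instance, such that the densities $Z_S=dP_S/dP_0$ satisfy
\[
\E_{S,S'\sim\cS}\,\E_{P_0}[Z_SZ_{S'}]\le\tfrac32,\qquad p\cdot\max_S\E_{P_0}[Z_S^2]\le0.51 .
\]
\end{itemize}
Then both problems require more than $m/2$ samples.
\end{lemma}

\begin{proof}
A Poisson sample has fewer than $m/2$ examples with probability at most $4/m\le0.005$. So an
algorithm using at most $m/2$ samples, composed with the map, succeeds with probability at least
$0.75\cdot0.98\cdot0.995-0.005>0.72$.

A tester would then give $\|P_0-\E_SP_S\|_\TV>0.44$. But by Cauchy--Schwarz this distance is at most
$\frac12\sqrt{3/2-1}<0.36$. A selector would, under $P_S$, output a set $T$ near $S$ with probability
greater than $0.72$. But by Cauchy--Schwarz,
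$\E_S\E_{P_0}\big[Z_S\ind{T\text{ near }S}\big]\le\sqrt{0.51}<0.72$.
\end{proof}

The first application is the standard parity argument.

\begin{proposition}\label{prop:parity}
If $k\le n^{1/4}$, both problems require $\Omega(L/(\gamma^2\eps_2))$ samples.
\end{proposition}

\begin{proof}
Reserve $k+1$ variables as \emph{pads}. Let $\cS$ consist of the $k$-sets of the other variables, and
let ``near'' mean equal. Then $L':=\ln|\cS|\ge L/2$. Put
\[
\eps'=(1+\gamma)\eps_2,\qquad \theta=1-\eps_1/\eps'\le2\gamma,\qquad \Lambda=L'/(2\theta^2).
\]
The instance $\nu_S$ has a core of mass $\Lambda$. In the core, the non-pad variables are uniform,
the label $y$ has conditional mean $\theta\prod_{i\in S}x_i$, and the pads are uniform subject to
having product $y$. In $\nu_0$ the conditional mean is $0$. In both cases, add mass on the all-ones
point, with label $1$, to bring the total to $m=\Lambda/(2\eps')$.

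In $\nu_S$ we have $\err(S)\le\eps'(1-\theta)=\eps_1$. Every $k$-set $T$ misses a pad. So if $T\ne S$,
or if the instance is $\nu_0$, then on the core $y$ is uniform and independent of $x_T$. This gives
$\err(T)\ge\eps'>\eps_2$.

Let $P_0$ and $P_S$ be the laws of the Poisson samples from the cores. Then
$\E_{P_0}[Z_SZ_{S'}]=\exp(\Lambda\theta^2\ind{S=S'})$. The two quantities in Lemma~\ref{lem:plant}
are therefore at most $1+e^{-L'/2}$ and $e^{-L'/2}$.
\end{proof}

\subsection{Hiding a Sign in a Poisson Count}

The remaining instances are made of bins, each with a random weight $\lambda$ and a sign $\tau$. We
want most of the weight to lie in bins of sign $+1$. We also want the sign to look uniform in any bin
that receives a moderate number of examples.

\begin{lemma}\label{lem:weights}
Let $1\le t\le d$ be integers and let $0<s\le t^2/(600d)$. There is a random pair
$(\lambda,\tau)\in[s,d/16]\times\pmo$, with $\tau=1$ whenever $\lambda=s$, such that for
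$N\sim\Poi(\lambda)$:
\begin{enumerate}
\item $\E\big[\lambda\ind{\lambda\ne s}\big]\le2400s^2d/t^2$;
\item $\E[\tau\mid N]=0$ whenever $t<N\le d+1$;
\item $\Prob[N>d+1]\le151s^2e^{-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $-d\le j\le d$, let $\lambda_j:=s+j^2/(20d)\le d/16$ and
\[
\alpha_j:=(-1)^j\,\frac{\binom{2d}{d+j}}{\binom{2d}d}\;e^{\lambda_j-s}
\left(\frac s{\lambda_j}\right)^{t+1}\prod_{i=1}^{t-1}\left(1-\frac{j^2}{i^2}\right).
\]
Choose $j$ with probability proportional to $|\alpha_j|$, and set
$(\lambda,\tau)=(\lambda_j,\operatorname{sign}\alpha_j)$. Since $\alpha_0=1$, the probability of $j$
is at most $|\alpha_j|$.

We have $\alpha_j=0$ for $0<|j|<t$. For $|j|\ge t$, use
\[
\binom{2d}{d+j}\Big/\binom{2d}d=\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{d+i}\Big)\le e^{-j^2/(2d)}
\qquad\text{and}\qquad (t-1)!\ge\Big(\frac t{2e}\Big)^t
\]
to get
\[
\frac{|\alpha_j|\lambda_j}s\le\Big(\frac{20ds}{j^2}\Big)^t\frac{j^{2t-2}}{((t-1)!)^2}
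\le\frac1{j^2}\Big(\frac{600ds}{t^2}\Big)^t\le\frac{600ds}{j^2t^2}.
\]
Summing over $j\ne0$ proves the first claim.

For $t<u\le d+1$, the quantity $\E[\tau\ind{N=u}]$ is proportional to
\[
\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}\lambda_j^{u-t-1}\prod_{i=1}^{t-1}\Big(1-\frac{j^2}{i^2}\Big).
\]
This is a finite difference of order $2d$ of a polynomial in $j$ of degree $2u-4<2d$. It vanishes,
which proves the second claim.

Finally, the first claim gives $\E\lambda^2\le s^2+\frac d{16}\cdot2400s^2d\le151s^2d^2$. Hence
\[
\Prob[N\ge d+2]\le\frac{\E\lambda^{d+2}}{(d+2)!}\le151s^2d^2\Big(\frac e{16}\Big)^d\le151s^2e^{-d}.
\qedhere
\]
\end{proof}

We also use the \emph{constant prior} with parameter $s$, for which $(\lambda,\tau)=(s,1)$ always.

\subsection{The Direct-Sum Construction}\label{sec:direct}

In this subsection assume $K\ge C_0L$, where $C_0$ is a sufficiently large absolute constant. Since
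$L\ge\ln n$, this makes $k$ large. Set
\[
(g,M):=\begin{cases}(k-2,\lceil\sqrt n\,\rceil)&\text{if }k\le n^{1/4},\\
(1,2)&\text{if }k>n^{1/4},\end{cases}
\qquad \ell:=g\ln M,\qquad R:=\left\lfloor\frac K{16g}\right\rfloor .
\]
Then $g\le\sqrt M$, $\ell\le L$, and $gR\ge K/32$. Our goal is the following bound.

\begin{proposition}\label{prop:direct}
If $K\ge C_0L$, both problems require $\Omega(Q(\ell)/(\gamma^2\eps_2))$ samples.
\end{proposition}

\begin{definition}[Bin model]
A \emph{bin model} consists of a random pair $(\lambda,\tau)\in(0,\infty)\times\pmo$ and two
distributions $\pi_+,\pi_-$ on $[-1,1]$. We write
\[
\bar\lambda:=\E\lambda,\qquad q:=\E\big[\lambda\ind{\tau=-1}\big]/\bar\lambda,\qquad
a_\pm:=\E_{\theta\sim\pi_\pm}|\theta|,\qquad \delta:=a_+-a_- .
\]
Let $F_N^\pm$ be the law of $N$ signs that are independent with mean $\theta$, given a single draw
$\theta\sim\pi_\pm$. The \emph{leakage} of the model is
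\[
\zeta:=\E\Big[\,\big|\E[\tau\mid N]\big|\cdot\|F_N^+-F_N^-\|_\TV\Big],\qquad N\sim\Poi(\lambda).
\]
The model has \emph{width} $W$ if each of $\lambda$ and $\lambda|\theta|$ stays in an interval of
length $W$, as $\theta$ ranges over the supports of $\pi_\pm$.
\end{definition}

\begin{lemma}\label{lem:embed}
There is an absolute constant $C_1$ for which the following holds. Suppose a bin model satisfies:
\begin{enumerate}
\item[(a)] $\zeta\le\ell/(10K)$;
\item[(b)] $\delta\bar\lambda/W\ge C_1\sqrt{\ell/K}$ and $K\bar\lambda\ge C_1$;
\item[(c)] either \textup{(c1)} $a_+=1$, $a_-=0$, and $q\le\rho/1000$; or \textup{(c2)} $a_+\le1/2$,
$\delta\ge6\gamma$, and $q\le1/100$.
\end{enumerate}
Then both problems require $\Omega(K\bar\lambda/\eps_2)$ samples.
\end{lemma}

We construct instances and check the two conditions of Lemma~\ref{lem:plant}. Afterwards we choose
the bin models.

\subsubsection{The instances}

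There are $k-g\ge2$ \emph{address} variables, and $g$ groups of $M$ \emph{candidate} variables. A set
in $\cS$ consists of the address variables and one candidate from each group. In $\nu_S$ the
candidates in $S$ are called \emph{planted}, and in $\nu_0$ no candidate is planted. A $k$-set is
near $S$ if it contains all address variables and more than $g/2$ of the candidates in $S$. Any
variable whose value is not specified below equals $1$.

The \emph{easy part} of the instance has mass $m$, to be fixed later. It is uniform over the
addresses that do not begin with $(1,1)$, and its label is the product of the address variables. A
set that misses an address variable has $\Err\ge m/3$ from this part alone.

The \emph{core} uses the addresses that begin with $(1,1)$. It is a sum of bins, and $R$ bins are
associated with each candidate. Each bin $b$ draws an independent copy $(\lambda_b,\tau_b)$ of
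$(\lambda,\tau)$ and has mass $\lambda_b$. For each candidate $v$ and each bin $b$ of $v$,
independently draw
\[
\theta_{b,v}\sim\pi_{\tau_b}\ \text{ if $v$ is planted},\qquad
\theta_{b,v}\sim\tfrac12(\pi_++\pi_-)\ \text{ otherwise}.
\]

\paragraph{Layout 1 ($k\le n^{1/4}$).} There are two address variables. Choose pairwise disjoint edges
of the cube $\pmo^g$, with $R$ edges in each direction. This can be done greedily. Each direction has
$K/8$ edges, fewer than $K/16$ edges have been chosen before any step, and each chosen edge meets at
most two edges of a given direction.

The chosen edges are the bins. An edge $b$ in direction $i$ is a bin of every candidate in group $i$.
An example from $b$ is generated as follows.
\begin{itemize}
\item The label $y$ is uniform.
\item For $i'\ne i$, all candidates in group $i'$ equal coordinate $i'$ of the endpoints of $b$.
\item Each candidate $v$ in group $i$ equals $y\eta_v$, where the signs $\eta_v$ are independent with
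means $\theta_{b,v}$.
\item A further $g+1$ variables, the pads, are uniform subject to having product $y$.
\end{itemize}
This uses $gM+g+3\le n$ variables.

\paragraph{Layout 2 ($k>n^{1/4}$).} Each of the two candidates has its own $R$ bins, and these $2R$
bins occupy the $K/8$ core addresses. In a bin $b$ of $v$, the label has mean $\theta_{b,v}$, and the
\emph{other} candidate equals the label. This uses $k+1\le n$ variables.

\medskip
In both layouts the label is a function of the point, so these are valid instances.

\subsubsection{Separation}

For a candidate $v$, let $\Lambda_v:=\sum_b\lambda_b$ and $A_v:=\sum_b\lambda_b|\theta_{b,v}|$, where
the sums run over the bins of $v$. On the core, $x_S$ identifies the bin; in Layout~1 this is because
the edges are disjoint. Hence, summing over the candidates in $S$,
\begin{equation}\label{eq:good}
\Err(S)=\frac12\sum_{v\in S}(\Lambda_v-A_v).
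\end{equation}
Now let $T$ be a $k$-set that contains all address variables and at most $g/2$ planted candidates. We
claim that there is a set $T'$ of at most $g$ candidates, at most $g/2$ of them planted, with
\begin{equation}\label{eq:bad}
\Err(T)\ge\frac12\Big(g\min_v\Lambda_v-\sum_{v\in T'}A_v\Big).
\end{equation}

In Layout~1, let $T'$ be the set of candidates in $T$. Telling the predictor the bin can only reduce
its error. The set $T$ misses a pad, so the pads it contains carry no information. Within bin $b$,
the laws of $x_T$ given $y=1$ and given $y=-1$ are product distributions. Their total variation
distance $\Delta_b$ is at most the sum of $|\theta_{b,v}|$ over the $v\in T'$ associated with $b$.
The error in the bin is $\lambda_b(1-\Delta_b)/2$, and summing over $b$ gives \eqref{eq:bad}.

In Layout~2, there is a non-planted candidate $v$ such that $T$ omits the other candidate. The error
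of $T$ on the bins of $v$ is $(\Lambda_v-A_v)/2$, so we take $T'=\{v\}$.

We have $\E\Lambda_v=R\bar\lambda$. Also $\E A_v=R\bar\lambda(a_+-q\delta)$ if $v$ is planted, and
$\E A_v=R\bar\lambda(a_+-\delta/2)$ otherwise. By Hoeffding's inequality and (b), each of these $2gM$
sums is within $\delta R\bar\lambda/100$ of its mean, except with probability $2M^{-cC_1^2}$. For
large $C_1$, these estimates all hold with probability at least $0.99$. Assume that they do, and put
\[
\Lambda:=gR\bar\lambda,\qquad u:=\tfrac12(1-a_++0.23\delta)\Lambda .
\]
By (c), $\Lambda/10\le u\le\Lambda/2$. Since $\sum_{v\in T'}\E A_v\le(a_+-\delta/4)\Lambda$,
inequality \eqref{eq:bad} gives $\Err(T)\ge u$.

Let $H\in\{\Lambda,2\Lambda\}$ be the expected mass of the core, and note that $u/\eps_2\ge2H$. Fix
the mass of the easy part to be
\[
m:=u/\eps_2-(1+0.02\delta)H\ \ge\ 0.49\,u/\eps_2 .
\]
Thus $m=\Omega(K\bar\lambda/\eps_2)$, and $m\ge800$ by (b). Also $m/3\ge u$, so sets that miss an
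address variable have $\Err\ge u$ as well. The mass of the core is within $0.01\delta H$ of $H$, so
\[
(1-0.015\delta)\,u/\eps_2\le|\nu|<u/\eps_2 .
\]
It follows that $\err(T)>\eps_2$ for every $k$-set $T$ in $\nu_0$, and for every $T$ not near $S$ in
$\nu_S$.

It remains to bound $\err(S)$. Under (c1), \eqref{eq:good} has unconditional mean $q\Lambda/2$. By
Markov's inequality, outside a further event of probability $0.01$ we have
$\Err(S)\le50q\Lambda\le\rho u/2$. Then $\err(S)\le\eps_1$. Under (c2), \eqref{eq:good} gives
\[
\Err(S)\le\tfrac12(1-a_++0.03\delta)\Lambda=u-\delta\Lambda/10\le(1-\delta/5)u .
\]
Then $\err(S)\le\frac{1-\delta/5}{1-0.015\delta}\,\eps_2\le(1-\delta/6)\eps_2\le\eps_1$.

\subsubsection{Indistinguishability}

Record the number $N_b$ of examples from each bin. For each candidate $v$ and each bin $b$ of $v$,
also record a string $\eta_{b,v}\in\pmo^{N_b}$. In Layout~1 it lists the signs $\eta_v$ of those
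examples, and in Layout~2 it lists their labels. Let $P_0$ and $P_S$ be the laws of this record. The
Poisson sample can be generated from the record without knowing which candidates are planted.

The counts have the same law in all cases. Given the counts, the strings are independent, because
each bin has at most one planted candidate. A non-planted string has law $\frac12(F_N^++F_N^-)$, with
$N=N_b$. Relative to this law, a planted string has density
\[
1+\E[\tau\mid N]\,D_N,\qquad D_N:=\frac{F_N^+-F_N^-}{F_N^++F_N^-}.
\]
Under the non-planted law, $\E D_N=0$ and $\E D_N^2\le\E|D_N|=\|F_N^+-F_N^-\|_\TV$.

Let $Z_v$ be the product of these densities over the bins of $v$, so that $Z_S=\prod_{v\in S}Z_v$. By
(a), $\E_{P_0}Z_v^2\le(1+\zeta)^R\le M^{0.01}$. Distinct candidates satisfy
$\E_{P_0}[Z_vZ_{v'}]=1$, and different groups are independent. Using $g\le\sqrt M$,
\[
\E_{S,S'}\E_{P_0}[Z_SZ_{S'}]\le\Big(1+\frac{M^{0.01}-1}M\Big)^g
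\le\exp\Big(\frac{M^{0.01}-1}{\sqrt M}\Big)\le e^{0.01}.
\]
Moreover $\E_{P_0}Z_S^2\le M^{0.01g}$. A $k$-set containing the address variables has at most $g$
candidates, so we may take $p=(g/M)^{\lfloor g/2\rfloor+1}$. In Layout~1,
$pM^{0.01g}\le M^{-0.24g}\le0.51$. In Layout~2, $pM^{0.01g}=2^{-0.99}\le0.51$. Applying
Lemma~\ref{lem:plant} proves Lemma~\ref{lem:embed}.\qed

\subsubsection{Choosing the bin model}

We use a known pair of distributions. It is \cite[Lemma~1]{CL11}, which follows \cite{LNS99},
combined with Bernstein's theorem that the best degree-$t$ approximation of $|x|$ on $[-1,1]$ has
error $\Theta(1/t)$, and then rescaled.

\begin{fact}\label{fact:moments}
There is a constant $c_0>0$ such that, for every integer $t\ge1$ and every $\vartheta\in(0,1]$, there
are distributions $\pi_\pm$ on $[-\vartheta,\vartheta]$ with equal moments of orders $1,\dots,t$ and
with $a_+-a_-\ge c_0\vartheta/t$.
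\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:direct}]
If $\pi_\pm$ agree in their first $t$ moments, then $F_N^+=F_N^-$ for $N\le t$. With the weights of
Lemma~\ref{lem:weights}, we therefore have
\begin{equation}\label{eq:model}
\bar\lambda\ge s,\qquad q\le2400sd/t^2,\qquad \zeta\le151s^2e^{-d},\qquad W=d/16 .
\end{equation}
Every model below has $K\bar\lambda=\Omega(\sqrt{K\ell})$, which exceeds $C_1$ for large $n$. Let
$\gamma_0=\min\{1/2,c_0/12\}$.

\emph{Case 1: $\gamma>\gamma_0$.} Let $\pi_+$ be uniform on $\pmo$ and let $\pi_-$ be the point mass
at $0$. They have the same mean, and $\delta=1$.

First take the constant prior with $s=\sqrt{\ell/(10K)}$. Then $\zeta\le\Prob[N\ge2]\le s^2$, $q=0$,
and $W=s$. Lemma~\ref{lem:embed} gives the bound $\Omega(\sqrt{K\ell}/\eps_2)$. This suffices unless
$\xi:=\rho^2K/\ell$ exceeds a large absolute constant.

In that event, use Lemma~\ref{lem:weights} with $t=1$, $d=\lceil\ln\xi\rceil$, and $s=10^{-7}\rho/d$.
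By \eqref{eq:model},
\[
q\le\frac\rho{1000},\qquad \zeta\le\frac{\rho^2}{10\xi}=\frac\ell{10K},\qquad
\frac{\delta\bar\lambda}W\ge\frac{c\sqrt\xi}{\ln^2\xi}\sqrt{\frac\ell K}.
\]
So Lemma~\ref{lem:embed} applies and gives $\Omega(\rho K/(\eps_2\ln\xi))=\Omega(Q(\ell)/\eps_2)$.

\emph{Case 2: $\gamma\le\gamma_0$.} Put $t_*=\lfloor c_0/(12\gamma)\rfloor\ge1$ and
$d=\lceil2\ln(K/\ell)\rceil$. Then $t_*=\Theta(1/\gamma)$ and $Q(\ell)=\Theta(K/d)$. It suffices to
give a model that satisfies (a)--(c) and has $\bar\lambda=\Omega(t_*^2/d)$.

If $t_*\le d$, apply Fact~\ref{fact:moments} and Lemma~\ref{lem:weights} with $t=t_*$,
$\vartheta=1/2$, and $s=10^{-6}t^2/d$. Then $\delta\ge c_0/(2t_*)\ge6\gamma$. By \eqref{eq:model},
$q\le1/100$, $\zeta\le d^2(\ell/K)^2$, and $\delta\bar\lambda/W\ge c/d^2$. Conditions (a), (b), and
(c2) follow because $K/\ell\ge C_0$ is large.

If $t_*>d$, apply Fact~\ref{fact:moments} with $t=d$ and $\vartheta=d/(2t_*)$. Take the constant
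prior with $s=t_*^2/(6d)$. Again $\delta\ge6\gamma$. Also $q=0$ and $W=s\vartheta$, so
$\delta\bar\lambda/W\ge c_0/d$. Relative to the uniform distribution on $\pmo^N$, each degree-$j$
Fourier coefficient of the density of $F_N^\pm$ equals the $j$th moment of $\pi_\pm$. By
Cauchy--Schwarz, Parseval's identity, and $s\vartheta^2=d/24$,
\[
\zeta^2\le\E\sum_{j>d}\binom Nj\vartheta^{2j}=\sum_{j>d}\frac{(s\vartheta^2)^j}{j!}
\le\sum_{j>d}\Big(\frac e{24}\Big)^j\le e^{-2d}.
\]
So $\zeta\le(\ell/K)^2$, and conditions (a), (b), and (c2) hold once more.
\end{proof}

\subsection{The Sparse Construction}

When $k>n^{1/4}$, Proposition~\ref{prop:direct} has $\ell=\ln2$ in place of $L$. This loss matters
only for very small $\rho$, which we treat now.

\begin{proposition}\label{prop:sparse}
If $n^{1/4}<k<n$ and $\rho^2K<L^2$, both problems require $\Omega(Q(L)/\eps_2)$ samples.
\end{proposition}

\subsubsection{The instances}

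Note that $L<n<k^4$. Let $r=\lfloor k/10\rfloor$ and $h=n-k\ge1$. We use $k-r$ address variables and
$r+h$ \emph{free} variables. A set in $\cS$ consists of the address variables and any $r$ free
variables, and ``near'' means equal. For an assignment $w$ to the free variables, $w_S$ denotes its
restriction to those in $S$. We have
\[
L':=\ln|\cS|=\sum_{i=1}^r\ln(1+h/i)\ge\frac rk\sum_{i=1}^k\ln(1+h/i)\ge\frac L{11}.
\]

Let $\xi=\rho^2K/L$. We choose a prior on $(\lambda,\tau)$ with $s=2^r\sigma$, as follows.
\begin{itemize}
\item If $\xi\le e$, take the constant prior with $\sigma=\frac1{10}\sqrt{L/K}$, and put $d=0$.
\item If $\xi>e$, use Lemma~\ref{lem:weights} with $t=1$, $d=\lceil\ln\xi\rceil$, and
$\sigma=10^{-7}\rho/d$.
\end{itemize}
In both cases $K\sigma=\Theta(Q(L))$. Both $\sigma$ and $\sigma d$ are at most $k^42^{-k/2}$. In
particular $sd=o(1)$, so the hypothesis of Lemma~\ref{lem:weights} holds. Put $R=2^{k-r}-1$. Then
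\begin{equation}\label{eq:sparse}
Rs^3=o(1),\qquad \kappa:=R\,2^{-r}\,\Prob[N>d+1]\le L/100 .
\end{equation}
Indeed, $Rs^3\le k^{12}2^{-0.3k}$, and $\kappa$ is at most $K\sigma^2$ in the first case and at most
$151K\sigma^2/\xi$ in the second.

Let $\Pi_0$ be the following law on pairs $(w,y),(w',y')$. The assignments $w,w'$ are independent and
uniform. The labels are uniform; they are equal if $w=w'$ and independent otherwise. For
$\tau\in\pmo$, let $\Pi_S^\tau$ have density $1+\tau\varphi_S$ relative to $\Pi_0$, where
\[
\varphi_S:=yy'\,\ind{w\ne w',\ w_S=w'_S}.
\]
Under all these laws, each of $(w,w')$, $(w,y)$, and $(w',y')$ is uniform.

Put $u=Rs/17$ and $m=u/(2\eps_2)=\Theta(Q(L)/\eps_2)$. One address holds a fixed labelled point of
mass $m$. The other $R$ addresses are independent bins. In $\nu_S$, each bin draws $(\lambda,\tau)$
and is filled as follows.
\begin{itemize}
\item If $\lambda>s$, the bin is \emph{heavy}. It holds a pair drawn from $\Pi_S^\tau$, with mass
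$\lambda/2$ on each point.
\item If $\lambda=s$, the bin is empty with probability $1/2$ and \emph{light} otherwise. A light bin
spreads mass $s$ uniformly over all $w$, labelled by a fresh uniformly random function of $w_S$.
\end{itemize}
In $\nu_0$, heavy bins use $\Pi_0$, and light bins use a random function of all of $w$. Two examples
from a light bin thus have joint law $\Pi_S^{+1}$ in $\nu_S$, and $\Pi_0$ in $\nu_0$.

\subsubsection{Separation}

A bin is heavy with probability at most $2400sd=o(1)$, and the expected total mass of heavy bins is
$o(Rs)$. So with probability $1-o(1)$ the bins have total mass at most $1.1Rs<m$. Then
$m\le|\nu|<u/\eps_2$.

Fix a variable $v$, with $v\in S$ in the case of $\nu_S$. We bound $\Err([n]\setminus\{v\})$ from
below using only light bins. If $v$ is free, a light bin contributes $s/4$ in expectation. If $v$ is
an address variable, pair up the bins whose addresses differ only at $v$. There are $(R-1)/2$ pairs.
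Both bins of a pair are light with probability $1/4-o(1)$, and then they contribute $s/2$ in
expectation.

In either case we obtain a sum of at most $R$ independent terms in $[0,s]$, with mean at least
$(1-o(1))Rs/16$. By Hoeffding's inequality it is at least $u$, except with probability
$e^{-\Omega(R)}$. Take a union bound over the fewer than $k^4$ choices of $v$. Every $k$-set misses
some variable, and every $k$-set other than $S$ misses a variable of $S$. So with probability
$1-o(1)$, we have $\err(T)>\eps_2$ for all $T$ in $\nu_0$, and for all $T\ne S$ in $\nu_S$.

In $\nu_S$, the set $S$ errs only on heavy bins with $w_S=w'_S$. Hence
\[
\E\,\Err(S)\le R\,2^{-r}\cdot2400s^2d=2400\cdot17\,u\,\sigma d\le\rho u/200 .
\]
With probability at least $0.99$, $\Err(S)\le\rho u/2$, and so $\err(S)\le\eps_1$.

\subsubsection{Indistinguishability}

To define $P_S$, do the following independently for each bin. Draw $(\lambda,\tau)$, a count
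$N\sim\Poi(\lambda)$, and a pair from $\Pi_S^\tau$. Then choose multiplicities $(N_1,N_2)$:
\begin{itemize}
\item If $\lambda=s$ and $N\le2$, take $(0,0)$ with probability $1/2$. Otherwise take $(0,0)$,
$(1,0)$, or $(1,1)$, according as $N$ is $0$, $1$, or $2$.
\item In all other cases, let $N_1\sim\mathrm{Bin}(N,1/2)$ and $N_2=N-N_1$.
\end{itemize}
Record $(N_1,N_2)$ and those points of the pair that have positive multiplicity. Define $P_0$ in the
same way, using $\Pi_0$. The map outputs the recorded points with their multiplicities, together with
$\Poi(m)$ copies of the fixed point. Its output can be coupled to equal the true Poisson sample
unless some bin has $\lambda=s$ and $N\ge3$. That event has probability at most $Rs^3=o(1)$.

Given $(\lambda,\tau)$, any multiplicities $n_1,n_2\ge1$ have probability
$e^{-\lambda}(\lambda/2)^{n_1+n_2}/(n_1!\,n_2!)$. The empty bins were introduced to make this true
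also for $\lambda=s$ and $n_1=n_2=1$. Consequently, the conditional mean of $\tau$ given these
multiplicities is $\E[\tau\mid N=n_1+n_2]$, which vanishes if $n_1+n_2\le d+1$. A record with at most
one point has the same probability under $P_S$ and $P_0$.

The density for one bin therefore has the form $1+\psi(N_1,N_2)\varphi_S$. Here $\psi$ does not
depend on $S$, $|\psi|\le1$, and $\psi=0$ unless $N_1+N_2>d+1$. Let $j=|S'\setminus S|\le h$. Under
$\Pi_0$ we have $\E\varphi_S=0$ and $\E[\varphi_S\varphi_{S'}]=2^{-r}(2^{-j}-2^{-h})$. Multiplying
over the bins,
\begin{equation}\label{eq:overlap}
\E_{P_0}[Z_SZ_{S'}]\le\exp\big(\kappa(2^{-j}-2^{-h})\big).
\end{equation}
By \eqref{eq:sparse}, $p\cdot\E_{P_0}Z_S^2\le e^{L/100-L/11}=o(1)$.

It remains to average \eqref{eq:overlap}. The value $j$ has probability
$p_j=\binom rj\binom hje^{-L'}$. Let $J=\lceil5\log_2k\rceil$. If $j\ge J$ or $j=h$, the right side
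of \eqref{eq:overlap} is at most $e^{1/k}$. We show that the terms with $j<\min\{J,h\}$ contribute
$o(1)$.

\emph{Suppose $h\le100J$.} For $j<h$ we have $p_{j+1}/p_j=(r-j)(h-j)/(j+1)^2\ge\sqrt k$, so
$p_j\le k^{-(h-j)/2}$. Also $L\le h\ln n\le4h\ln k$ and $h2^{-j}\le h-j$, so
$\kappa2^{-j}\le0.04(h-j)\ln k$. The contribution is at most $\sum_{i\ge1}k^{-0.46i}=o(1)$.

\emph{Suppose $h>100J$.} Then $L'\ge100J\ln\frac r{100J}\ge50J\ln k$. For $j<J$ we have
$\binom rj\binom hj\le k^{8J}\le e^{L'/4}$. Since $\kappa\le L'/4$, the contribution is at most
$Je^{-L'/2}=o(1)$.

The average is thus at most $1+o(1)$. Lemma~\ref{lem:plant} now proves
Proposition~\ref{prop:sparse}.\qed

\subsection{Completing the Proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
First let $k\le n^{1/4}$. If $K<C_0L$, then $Q(L)=O(L)$ and Proposition~\ref{prop:parity} suffices.
Otherwise apply Proposition~\ref{prop:direct}, in which $L/4\le\ell\le L$.

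Now let $k>n^{1/4}$. Then $L<k^4$, so $K\ge C_0L$. If $\rho^2K<L^2$, then $\gamma\ge1/2$ and
Proposition~\ref{prop:sparse} suffices. Otherwise $\xi:=\rho^2K/L\ge L\ge1$, which implies
$Q(L)=O(\rho K/\ln(e+\xi))$ and $\rho^2K\le\xi^2$. Hence $Q(\ln2)=\Omega(Q(L))$, and
Proposition~\ref{prop:direct} suffices.
\end{proof}

\appendix
\section{Missing Proofs from the Introduction}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
Take $\ell=L+5$ and $m=CV(\ell)/\eps^2$. Draw $\Poi(m)$ examples, giving up if this number exceeds
$10m$. Since $B\le m$, Lemma~\ref{lem:est} estimates $\err(S)$ to within $\eps/2$ for all $k$-sets at
once, except with probability $0.03$. Output the smallest estimate, or a set attaining it.

Conversely, the two tasks respectively solve tolerant testing and tolerant selection with
$\eps_2=1/40$ and $\eps_1=1/40-3\eps$. Here $\gamma=120\eps$ and $\rho\ge2/5$, so
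Theorem~\ref{thm:main} gives $\Omega(V(L)/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
Use Layout~2 of Section~\ref{sec:direct}, which needs only $n>k$, with all $\theta_{b,v}=0$. Give the
first candidate a single bin of mass $2\eps_1$. Give the second candidate $K/16$ equal bins of total
mass $3\eps_2$. Put the rest of the probability on the easy part. Let $S_i$ consist of the address
variables and the $i$th candidate. Then $\err(S_1)=\eps_1$, and every other $k$-set has error greater
than $\eps_2$.

Suppose $m$ examples are drawn. By Theorem~\ref{thm:main}, we may assume that $m\eps_1$ exceeds a
large constant. Then $S_1$ has at least $m\eps_1/2$ training errors with probability at least $0.9$.
The number of training errors of $S_2$ is at most the number of pairs of examples that share a bin of
the second candidate. This number has mean at most $72m^2\eps_2^2/K$. If
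$m<\eps_1K/(1440\eps_2^2)$, it is below $m\eps_1/2$ with probability at least $0.9$. The algorithm
then fails to output $S_1$ with probability at least $0.8$.
\end{proof}

\end{document}
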